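\documentclass[10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}

\newcommand{\model}[1]{[\![#1]\!]}
\newcommand{\Val}{\mathcal{W_P}}
\newcommand{\post}[1]{\textup{\textbf{(#1)}}}
\newcommand{\prop}[1]{\textup{(}\textit{#1}\textup{)}}
\newtheorem{observation}{Observation}

\begin{document}

\title{Impossibility in Belief Merging from One Gluing Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle


\begin{abstract}
We give a short, self-contained proof of the impossibility theorem of Mata D\'{\i}az and Pino P\'erez: for finite societies and finite languages with at least two variables, every basic fusion operator of epistemic states that satisfies Standard Domain, Pareto and Independence is dictatorial. The usual proofs by coalitions use one construction to spread decisiveness between pairs of alternatives and another to shrink a decisive coalition. We show that the first can be dropped. Sen's shrinking argument, stated pair by pair and with the empty coalition allowed, does both jobs. The resulting proof has one construction, on three alternatives, and no pivotal agent. It also proves Arrow's theorem for finitely many voters and at least three alternatives, with ties allowed.
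\end{abstract}

\hspace*{0.45cm}{\sf Keywords:} Belief merging, epistemic states, Arrow's theorem, decisive coalitions

\section{Introduction}

Belief merging asks how a group should form consistent beliefs when its members disagree. Mata D\'{\i}az and Pino P\'erez \cite{MP16} carried the logical framework of Konieczny and Pino P\'erez \cite{KP02} over to abstract epistemic states and showed that it meets the obstacle which Arrow \cite{Ar63} found for voting. Their main theorem \cite[Theorem~6]{MP16} says that, with at least two propositional variables, a basic fusion operator satisfying Standard Domain, Pareto and Independence has a dictator in every finite society. Agents and groups may be indifferent between interpretations, and Standard Domain lets us prescribe an agent's preferences on only three interpretations at a time.

The proof in \cite{MP16} follows Arrow's method of decisive coalitions, which has two stages. \emph{Field expansion} shows that a coalition with power over one pair of alternatives has power over all pairs. \emph{Group contraction} shows that a decisive coalition with several members contains a smaller one. Sen \cite{Sen95} gave a very short version, with one lemma and one profile construction for each stage (see also \cite[Section~2.2]{Mi22}).

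A second method, due to Barber\`a \cite{Ba80}, changes the agents' preferences one at a time until the group's preference changes, and then studies the pivotal agent. It was shortened by Geanakoplos \cite{Ge05} and Yu \cite{Yu12}; see also Fey \cite{Fe14}. Among recent proofs, D'Antoni's \cite{DA25} follows the pattern of Condorcet's paradox, and Bonifacio's \cite{Bo26}, for strict preferences, analyses dictatorship one profile at a time. The proofs of Sen and Yu are the simplest earlier ones that we know.

Our proof has a single lemma about coalitions. Say that a coalition is \emph{overruled on $(x,y)$} if, in some profile, all its members strictly prefer $x$ to $y$ and the group does not. For distinct $x,y,z$, gluing two such profiles along $y$ gives the rule
\begin{center}
\em if $A$ is overruled on $(x,y)$ and $A'$ on $(y,z)$, then $A\cup A'$ is overruled on $(x,z)$.
\end{center}
By Pareto, the empty coalition is overruled on every pair. Using it in the rule shows that being overruled does not depend on the pair. The rule then says that overruled coalitions are closed under union. By Pareto again, the whole society is not overruled, so one of its members is not. That member is a dictator.

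The ingredients have precedents. The rule is Sen's contraction argument \cite{Sen95} in contrapositive form, with the pairs kept explicit. A related gluing of strict orders along a chain occurs in \cite{Bo26}. The passage from one pair to all pairs by changing one entry at a time is Blau's \cite{Bl72} (see \cite[Proposition~2.3]{Ab14}), and closure under union is part of the ultrafilter description of decisive coalitions by Kirman and Sondermann \cite{KS72}. Our contribution is the observation that \emph{field expansion is the case of group contraction in which one part is empty}, so that one of the two classical constructions is unnecessary. We have not found this observation in earlier work.

Section~\ref{prelim} fixes the notation and Section~\ref{operators} recalls the operators. Section~\ref{imposs} states the social postulates, the lemma and the theorem. Section~\ref{final} compares the argument with earlier ones. Appendix~\ref{proofs} contains all the proofs, which use no result from \cite{MP16} or elsewhere.

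\section{Preliminaries}\label{prelim}

The framework is that of \cite{MP16}. A \emph{total preorder} is a total and transitive relation $\succeq$. We write $x\succ y$ when $y\succeq x$ fails.

Fix a finite set $\mathcal P$ of at least two propositional variables. Its formulas form the set $\mathcal{L_P}$ and its interpretations the set $\Val$. The set of models of $\varphi$ is $\model\varphi$. Throughout, $L$ and $M$ denote nonempty subsets of $\Val$, and a \emph{pair} is an ordered pair of distinct interpretations.

\begin{definition}[Epistemic space]
An epistemic space consists of a set $\mathcal E$ of epistemic states and a belief function $B:\mathcal E\to\mathcal{L_P}$ whose values are, up to logical equivalence, exactly the consistent formulas.
\end{definition}

For each $M$ we can therefore fix a state $E_M$ with $\model{B(E_M)}=M$.

\begin{definition}[Profile]
Agents come from a well ordered set $\mathcal S$. A society is a nonempty finite set $N\subseteq\mathcal S$, and an $N$-profile is a function $\Phi:N\to\mathcal E$.
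\end{definition}

For $i\in N$, we write $\Phi_i$ for the restriction of $\Phi$ to $\{i\}$, which is itself a profile. The notation $\Phi\equiv\Phi'$ means that the two profiles give the same tuple of states when their agents are listed in increasing order.

\section{Basic fusion operators}\label{operators}

\subsection{Postulates}

Let $\nabla$ assign a state $\nabla(\Phi,E)$ to each profile $\Phi$ and each state $E$, called the integrity constraint.

\begin{definition}[Basic fusion operator]
$\nabla$ is an ES (epistemic state) basic fusion operator if the following hold for all profiles and states:
\begin{description}
\item[(ESF1)] $B(\nabla(\Phi,E))\vdash B(E)$.
\item[(ESF2)] $B(\nabla(\Phi,E))\equiv B(\nabla(\Phi',E'))$ whenever $\Phi\equiv\Phi'$ and $B(E)\equiv B(E')$.
\item[(ESF3)] $B(\nabla(\Phi,E'))\wedge B(E'')\vdash B(\nabla(\Phi,E))$ whenever $B(E)\equiv B(E')\wedge B(E'')$.
\item[(ESF4)] Under the hypothesis of \post{ESF3}, the converse entailment holds if $B(\nabla(\Phi,E'))\wedge B(E'')$ is consistent.
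\end{description}
\end{definition}

From now on $\nabla$ is such an operator. We work with sets of models, putting
$$C_\Phi(M)=\model{B(\nabla(\Phi,E_M))}.$$
By \post{ESF2}, this set does not depend on the choice of $E_M$. It is nonempty because beliefs are consistent, and it lies in $M$ by \post{ESF1}. Postulates \post{ESF3} and \post{ESF4}, with $E'=E_M$ and $E=E''=E_L$, give
\begin{equation}\label{restrict}
C_\Phi(L)=C_\Phi(M)\cap L\qquad\text{whenever } L\subseteq M \text{ and } C_\Phi(M)\cap L\neq\emptyset .
\end{equation}

\subsection{Representation by preorders}

Write $x\succeq_\Phi y$ when $x\in C_\Phi(\{x,y\})$. We regard $\succeq_\Phi$ as the preference of the group and $\succeq_{\Phi_i}$ as that of agent $i$. The next fact is classical for choice functions \cite{Ar59} and is part of \cite[Theorem~1]{MP16}. We include a short proof.

\begin{proposition}\label{rep}
For every profile $\Phi$, the relation $\succeq_\Phi$ is a total preorder, and for every $M$,
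$$C_\Phi(M)=\{x\in M: x\succeq_\Phi y\text{ for all }y\in M\}.$$
\end{proposition}

\section{Impossibility by gluing}\label{imposs}

\subsection{Social postulates}

Here are the social postulates of \cite{MP16} that occur in the theorem, with each formula replaced by its set of models. They are called Standard Domain, Pareto, Independence and Dictatorship. The last three are required for every society $N$.

\begin{description}
\item[(ESF-SD)] Let $i$ be an agent and $w,w',w''$ distinct interpretations. Each of the four combinations of
$$C_\Psi(\{w,w'\})=\{w,w'\}\text{ or }\{w\},\qquad C_\Psi(\{w',w''\})=\{w',w''\}\text{ or }\{w'\}$$
is realized by some $\{i\}$-profile $\Psi$.
\item[(ESF-P)] For every $N$-profile $\Phi$ and all $L,M$: if $\bigcap_{i\in N}C_{\Phi_i}(M)\neq\emptyset$ and no $C_{\Phi_i}(M)$ meets $L$, then $C_\Phi(M)$ does not meet $L$.
\item[(ESF-I)] For all $N$-profiles $\Phi,\Phi'$ and all $M$: if $C_{\Phi_i}(L)=C_{\Phi'_i}(L)$ for all $i\in N$ and all $L\subseteq M$, then $C_\Phi(M)=C_{\Phi'}(M)$.
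\item[(ESF-D)] Some $d\in N$, called an $N$-dictator, satisfies $C_\Phi(M)\subseteq C_{\Phi_d}(M)$ for every $N$-profile $\Phi$ and all $M$.
\end{description}

Two $N$-profiles $\Phi,\Phi'$ \emph{agree on} $\{x,y\}$ if $\succeq_{\Phi_i}$ and $\succeq_{\Phi'_i}$ coincide on $\{x,y\}$ for each $i\in N$. We use the hypotheses only through the following consequences, which are also noted in \cite{MP16}.

\begin{proposition}\label{sem}
Postulates \post{ESF-SD}, \post{ESF-P} and \post{ESF-I} imply, respectively:
\begin{description}
\item[\prop{sd}] For each agent $i$, every total preorder on three distinct interpretations is the restriction of $\succeq_\Psi$ for some $\{i\}$-profile $\Psi$.
\item[\prop{p}] If $\Phi$ is an $N$-profile and $x\succ_{\Phi_i}y$ for all $i\in N$, then $x\succ_\Phi y$.
\item[\prop{ind}] If two $N$-profiles $\Phi,\Phi'$ agree on $\{x,y\}$, then $\succeq_\Phi$ and $\succeq_{\Phi'}$ coincide on $\{x,y\}$.
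\end{description}
\end{proposition}

\subsection{Overruled coalitions}

Fix a society $N$. A \emph{coalition} is any subset of $N$, possibly empty.

\begin{definition}[Overruled coalition]
A coalition $A$ is overruled on the pair $(x,y)$ if there is an $N$-profile $\Phi$, called a witness, such that $x\succ_{\Phi_i}y$ for all $i\in A$ and yet $y\succeq_\Phi x$.
\end{definition}

Nothing is asked of the agents outside $A$. In the usual terminology, $A$ is overruled on $(x,y)$ exactly when it is not decisive for $x$ against $y$. The advantage of the negative form is that it provides a witness, and witnesses can be combined.

\begin{lemma}[Gluing lemma]\label{glue}
Assume \prop{sd} and \prop{ind}, and let $x,y,z$ be distinct. If $A$ is overruled on $(x,y)$ and $A'$ is overruled on $(y,z)$, then $A\cup A'$ is overruled on $(x,z)$.
\end{lemma}

\subsection{Impossibility result}

The lemma does not involve the Pareto condition. That condition is needed only to settle the status of the two coalitions $\emptyset$ and $N$, after which the theorem follows.

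\begin{theorem}[Mata D\'{\i}az and Pino P\'erez]\label{main}
Over any epistemic space on a finite set of at least two variables, an ES basic fusion operator satisfying \post{ESF-SD}, \post{ESF-P} and \post{ESF-I} also satisfies \post{ESF-D}.
\end{theorem}

\begin{observation}\label{arrow}\rm
The proof of Lemma~\ref{glue}, and that of Theorem~\ref{main} up to statement \eqref{dict}, use only the following: $N$ is finite, there are at least three alternatives, all preferences are total preorders, and \prop{sd}, \prop{p} and \prop{ind} hold. They are therefore also a complete proof of Arrow's theorem under these assumptions.
\end{observation}

\section{Final remarks}\label{final}

Propositions~\ref{rep} and~\ref{sem} only translate the logical postulates into statements about preferences. Such a translation is needed before any proof from social choice theory can be applied here. Table~\ref{comp} compares what remains to be done afterwards. Its middle column counts the profiles that are constructed in order to apply transitivity of the group preference.

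\begin{table}[ht]
\centering
\caption{The combinatorial part of four proofs}\label{comp}
\begin{tabular}{p{3.3cm}@{\quad}p{3.5cm}@{\quad}p{5.6cm}}
\hline
Proof & Constructions & Other steps\\
\hline
Mata D\'{\i}az and Pino P\'erez \cite{MP16} & Three & Two notions of decisiveness; moving between pairs; two cases for a minimal coalition\\[1mm]
Sen \cite{Sen95} & Two, and variants for overlapping pairs & Repeated splitting of a decisive coalition\\[1mm]
Yu \cite{Yu12} & Two & A sequence of profiles defining a pivot for each pair; showing that the pivots coincide\\[1mm]
This paper & One & Moving between pairs; a finite union\\
\hline
\end{tabular}
\end{table}

The comparison with Sen's proof is the most direct: we keep his contraction construction, at no extra cost, and omit his expansion construction. This is especially useful in belief merging, because the omitted construction prescribes preferences on four alternatives at once, whereas \post{ESF-SD} speaks of only three. Compared with the pivotal proofs, we neither order the agents nor find a candidate dictator for each pair, so there are no candidates to reconcile. Ties need no separate argument, since they are copied from the witnesses like any other comparison.

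\appendix

\section{Proofs}\label{proofs}

\noindent{\bf Proof of Proposition \ref{rep}:}
The relation is total because $C_\Phi(\{x,y\})$ is a nonempty subset of $\{x,y\}$. If $x\in C_\Phi(M)$ and $y\in M$, then \eqref{restrict} with $L=\{x,y\}$ shows that $x\succeq_\Phi y$, and that $y\succeq_\Phi x$ implies $y\in C_\Phi(M)$. Since $C_\Phi(M)\ne\emptyset$, these two facts give the formula for $C_\Phi(M)$.

For transitivity, let $x\succeq_\Phi y\succeq_\Phi z$ and $M=\{x,y,z\}$. By the second fact, if $C_\Phi(M)$ contains $z$ then it contains $y$, and if it contains $y$ then it contains $x$. Being nonempty, it contains $x$. By the first fact, $x\succeq_\Phi z$.\qed

\medskip
\noindent{\bf Proof of Proposition \ref{sem}:}
For \prop{sd}, name the three interpretations so that $w\succeq w'\succeq w''$ in the given preorder. Each of these two comparisons is a tie or is strict, and \post{ESF-SD} realizes all four combinations. In each of them, transitivity determines the comparison of $w$ with $w''$.

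For \prop{p}, apply \post{ESF-P} with $M=\{x,y\}$ and $L=\{y\}$, noting that every $C_{\Phi_i}(M)$ equals $\{x\}$.

For \prop{ind}, apply \post{ESF-I} with $M=\{x,y\}$. Its hypothesis holds for $L=M$ by assumption, and for a singleton $L$ because both sides equal $L$.\qed

\medskip
\noindent{\bf Proof of Lemma \ref{glue}:}
Let $\Phi$ be a witness for $A$ on $(x,y)$, and $\Phi'$ a witness for $A'$ on $(y,z)$. For each agent $i\in N$, give $y$ the score $0$, and give
\begin{itemize}
\item $x$ the score $2$, $0$ or $-1$, according as $\succeq_{\Phi_i}$ puts $x$ above, level with or below $y$;
\item $z$ the score $1$, $0$ or $-2$, according as $\succeq_{\Phi'_i}$ puts $z$ above, level with or below $y$.
\end{itemize}
By \prop{sd}, there is an $N$-profile $\Psi$ in which each agent orders $x,y,z$ by these scores, higher being better. It agrees with $\Phi$ on $\{x,y\}$ and with $\Phi'$ on $\{y,z\}$. By \prop{ind}, $z\succeq_\Psi y\succeq_\Psi x$, so $z\succeq_\Psi x$. But the members of $A$ give $x$ the score $2$ and the members of $A'$ give $z$ the score $-2$, so all of them strictly prefer $x$ to $z$. Thus $\Psi$ is a witness for $A\cup A'$ on $(x,z)$.\qed

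\medskip
\noindent{\bf Proof of Theorem \ref{main}:}
Fix a society $N$. By \prop{p}, $N$ is overruled on no pair. The empty coalition is overruled on every pair $(x,y)$: by \prop{sd} there is a profile in which everyone strictly prefers $y$ to $x$, and by \prop{p} it is a witness.

Suppose that $A$ is overruled on a pair. Gluing with the empty coalition, on the left or on the right, shows that $A$ remains overruled when either entry of the pair is replaced by a third interpretation. Such replacements lead from any pair $(x,y)$ to any pair $(u,v)$: choose $z\notin\{x,u\}$ and follow
$$(x,y),\quad(x,z),\quad(u,z),\quad(u,v),$$
skipping any step that changes nothing. Hence a coalition overruled on one pair is overruled on all pairs, and we may simply call it overruled.

By Lemma~\ref{glue} again, the union of two overruled coalitions is overruled. Since $N$ is finite and is not overruled, some singleton $\{d\}\subseteq N$ is not overruled. That is, for every $N$-profile $\Phi$ and all $x,y$,
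\begin{equation}\label{dict}
x\succ_{\Phi_d}y\quad\text{implies}\quad x\succ_\Phi y .
\end{equation}
Finally, let $y\in M\setminus C_{\Phi_d}(M)$. By Proposition~\ref{rep}, some $x\in M$ has $x\succ_{\Phi_d}y$. Then $x\succ_\Phi y$, so $y\notin C_\Phi(M)$. Therefore $C_\Phi(M)\subseteq C_{\Phi_d}(M)$, and $d$ is an $N$-dictator.\qed

\end{document}
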